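# Mean Field Optimization in Linear Time, Without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizers of entropy-regularized objectives are usually approximated with $N$ interacting particles. Chen et al. recently used kernel thinning to lower the cost of one iteration of mean-field Langevin dynamics from $N^2$ to $N^{3/2}$. A full run still costs about $N^{5/2}$, and its guarantee involves a log-Sobolev constant that can be exponentially small. We show that, for convex objectives, $N$ points with kernel gradient discrepancy $O(N^{-1/2})$ can be computed at **total** cost $O(N)$. No mixing or isoperimetric assumption is made, all constants are polynomial in the dimension and inverse temperature, and the exponent is optimal. When a log-Sobolev inequality holds, the same output defines a density with Kullback–Leibler error $O(1/N)$. We also settle the case of Stein variational gradient descent, which Chen et al. left open: one random feature per iteration preserves the $N^{-1/2}$ rate at cost $O(N)$ per iteration, even for nonconvex objectives.

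## 1 Introduction

Training wide two-layer networks, quantizing a distribution and computing predictively-oriented posteriors all lead to an objective of the form
$$F(\mu)-\sigma\,\mathrm{Ent}(\mu),\tag{1}$$
with $F$ nonlinear. The density of the minimizer $\pi$ depends on $\pi$ itself, so Markov chain Monte Carlo does not apply directly. Mean-field Langevin dynamics (MFLD) and nonlinear Stein variational gradient descent (SVGD) instead evolve $N$ interacting particles, at cost $N^2$ per iteration.

Chen et al. [1] proposed `KT-MFLD`, in which particles interact with a coreset of size $\sqrt N$. Their work leaves three problems. The total cost is far from linear. The guarantee depends on a log-Sobolev constant, whose available lower bound decays exponentially in the problem parameters. Finally, the argument does not extend to SVGD.

Our main contribution is an algorithm with linear total cost whose guarantee does not involve mixing. It runs a number of Markov chains that does not depend on $N$, and then reweights their trajectories until the result is self-consistent. Accuracy is measured by the kernel gradient discrepancy (KGD) [2], a stationarity measure also used in the experiments of [1]. A second result gives SVGD at linear cost per iteration.

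| Method | Quantity bounded by $\tilde O(1/N)$ | Total cost | Uses isoperimetry |
|---|---|---|---|
| `KT-MFLD` [1], convex $F$ | KL per particle | $\tilde O(N^{5/2})$ | yes |
| SVGD [3, 4], linear $F$ | $\mathrm{KGD}^2$ | $O(N^4)$ | no |
| Theorem 3.4(i), convex $F$ | $\mathrm{KGD}^2$ | $O(N)$ | no |
| Theorem 3.4(ii), convex $F$ | KL of the fitted density | $O(N)$ | yes |
| Theorem 4.1, possibly nonconvex $F$ | $(\mathbb E\,\mathrm{KGD})^2$ | $O(N^2)$ | no |

**Notations:** We write $\mu f=\int f\,d\mu$, and $\mu_{\mathscr X}$ for the empirical measure of a point set $\mathscr X$. Hilbert norms are denoted by $\|\cdot\|$, and all Hilbert spaces are separable. The universal constant $C$ may change from line to line.

## 2 Background

We study the objectives of [1], divided by $\sigma$ and written in feature form. Let $\pi_V\propto e^{-V}$ be a probability density on $\mathbb R^d$. Let $\Phi_1:\mathbb R^d\to\mathbb R^p$, and let $q(x,y)=\langle\Phi_2(x),\Phi_2(y)\rangle$ be a positive definite kernel. With $\Phi=(\Phi_1,\Phi_2)$, the objective is
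$$\mathscr F(\mu)=\mathrm{KL}(\mu\|\pi_V)+R(\mu\Phi),\qquad R(m_1,m_2)=R_1(m_1)+\tfrac\beta2\|m_2\|^2 .\tag{2}$$
The last term is the pairwise energy $\frac\beta2\iint q\,d\mu\,d\mu$.

One unit of cost covers the value and first derivatives of $V$, $\Phi_1$, $R_1$ or $q$ at one argument, together with $O(dp+d)$ real arithmetic operations and standard random draws. The map $\Phi_2$ is never evaluated.

**Mean-Field Langevin Dynamics** Each probability measure $\mu$ defines a potential and a Gibbs measure,
$$U_\mu=V+\langle\nabla R(\mu\Phi),\Phi\rangle,\qquad \pi_\mu\propto e^{-U_\mu}.$$
For convex $R$, the minimizer is the solution of $\pi=\pi_\pi$ (Lemma A.3). MFLD is the diffusion with drift $-\nabla U_{\mu_t}$, where $\mu_t$ is its own law. Guarantees for its particle, virtual-particle and self-interacting approximations [1, 5–8] rely on functional inequalities or contractivity.

**Kernel Gradient Discrepancy** For a Hilbert-valued function $f$, define the Stein operator $S_Uf=(\partial_if-f\,\partial_iU)_{i\le d}$. For a kernel $k$ with feature map $\psi(x)=k(\cdot,x)$,
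$$\mathrm{KGD}(\mu)=\|\mu(S_{U_\mu}\psi)\|.$$
When $R=0$ this is the kernel Stein discrepancy. Chazal et al. [2] give conditions under which it controls convergence to $\pi$.

For linear objectives, the rate $N^{-1/2}$ is known for geometrically ergodic chains [9], with constants depending on their mixing. Banerjee et al. [3] proved it for SVGD without isoperimetry, and [4] attains it in $N^2$ iterations. Fisher information guarantees for Langevin algorithms [10] also avoid isoperimetry, but applying them to $N$ independent chains costs at least $N^2$.

**The Proximal Sampler** Let $\lambda\propto e^{-U}$ with $\|\nabla^2U\|_{\rm op}\le L$, and put $\eta=1/(2Ld)$. The proximal sampler [11] alternates
$$Y_t\sim\mathcal N(X_t,\eta I),\qquad X_{t+1}\sim e^{-W_{Y_t}}\ \text{(normalized)},\qquad W_y(x)=U(x)+\frac{\|x-y\|^2}{2\eta}.\tag{3}$$
Its transition kernel $P$ is reversible for $\lambda$ and can be simulated exactly (Lemma A.2). The following result is needed only for Theorem 3.4(ii).

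**Proposition 2.1** ([12, Theorems 3 and 4]). *Suppose $\lambda$ satisfies the log-Sobolev inequality $\mathrm{KL}(\mu\|\lambda)\le\frac1{2\alpha}\mu\|\nabla\log(\mu/\lambda)\|^2$. Then $P$ contracts both the KL and the $\chi^2$ divergence to $\lambda$ by the factor $(1+\alpha\eta)^{-2}$.*

## 3 Mean Field Optimization in Linear Time

Given an initial law $\mu_0$ that can be sampled at unit cost, fix $D\ge\mathrm{KL}(\mu_0\|\pi_V)+4\beta$. For a failure probability $\delta$ and a large universal constant $C_0$, set
$$\tau=\frac1{24\beta},\quad K=\Big\lceil\frac{C_0\beta^3D}{\delta}\Big\rceil,\quad n=\Big\lceil\frac{\beta K}{D}\Big\rceil,\quad b=\Big\lceil\frac{C_0\beta^2}{\delta}\Big\rceil,\quad \vartheta=1-\frac\tau4 .$$
None of these depends on $N$. Let $P_a$ be the kernel (3) for the potential $U_a$, and let $\bar P_a=\frac1N\sum_{t=0}^{N-1}P_a^t$. The algorithm, `MF-Reweight`, has three stages.

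*1. Coarse field.* For $r=0,\dots,K-1$, let $\hat\mu_r$ be the empirical measure of $n$ fresh draws from $\mu_r$, and define
$$\nu_r=\mu_r\bar P_{\hat\mu_r},\qquad \mu_{r+1}=(1-\tau)\mu_r+\tau\nu_r .$$
Only the $\hat\mu_r$ are stored. To draw from $\mu_r$, start from $\mu_0$ and, for $i=0,\dots,r-1$, apply $\bar P_{\hat\mu_i}$ with probability $\tau$. Finally, choose $r_*$ uniformly from $\{0,\dots,K-1\}$ and set $a_0=\hat\mu_{r_*}$.

*2. Pool.* Start $n$ independent chains with kernel $P_{a_0}$ from fresh draws of $\mu_{r_*}$. Let $\hat\nu$ be the empirical measure of their states at times $0,\dots,N-1$.

*3. Reweighting.* Let $J$ be the least $j\ge0$ with $b\vartheta^{-j}\ge N$. For $j=0,\dots,J$, draw $b_j=\lceil b\vartheta^{-j}\rceil$ independent points from $\hat\nu$. Give each point $z$ the weight
$$w=e^{-\langle\nabla R_1(a_j\Phi_1)-\nabla R_1(a_0\Phi_1),\,\Phi_1(z)\rangle}\prod_{i=1}^{\Pi}\Big(1-\frac{q(z,y_i)-q(z,y_i')}{4\beta}\Big),\tag{4}$$
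using fresh independent variables $\Pi\sim\mathrm{Poisson}(4\beta^2)$, $y_i\sim a_j$ and $y_i'\sim a_0$. Let $c_j$ be the normalized weighted empirical measure, and put $a_{j+1}=(1-\tau)a_j+\tau c_j$.

The output $\mathscr X$ consists of $N$ independent draws from $c_J$.

The averaging steps follow entropic fictitious play [13], which is a conditional gradient method [14]. In Stage 1 its exact Gibbs oracle is replaced by a chain that need not mix. Solving an equation by reweighting a stored run goes back to Monte Carlo maximum likelihood [15], and (4) is the Poisson estimator [16].

**Assumption 3.1** (Boundedness and smoothness). *The functions $V,\Phi_1,q$ are $C^2$, and $\beta\ge1$. The gradient $\nabla R_1$ is $\beta$-Lipschitz and $\|\nabla R_1(0)\|\le\beta$. For some $\ell\ge1$ and all unit vectors $z$,*
$$\|\Phi\|\le1,\qquad \|D\Phi\|_{\rm op}^2,\ \|\nabla^2V\|_{\rm op},\ \|\nabla^2\langle z,\Phi_1\rangle\|_{\rm op},\ \|\nabla_1^2q\|_{\rm op}\le\ell .$$

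It follows that $\|\nabla^2U_\mu\|_{\rm op}\le L:=4\beta\ell$ for every $\mu$.

**Assumption 3.2.** *The feature map $\psi$ is $C^1$, with $\|\psi\|\le1$ and $\|\partial_i\psi\|^2\le\ell$ for all $i$.*

The key estimate says that a single trajectory satisfies Stein's identity to Monte Carlo accuracy, however slowly the chain mixes.

**Proposition 3.3** (Stein's identity without mixing). *Run (3) from $X_0\sim\mu$. If $f$ is a Hilbert-valued $C^1$ function with $\|f\|\le1$ and $\sum_i\|\partial_if\|^2\le Ld$, then*
$$\mathbb E\Big\|\frac1N\sum_{t=0}^{N-1}S_Uf(X_t)\Big\|^2\le\frac{CLd^2\,(1+\mathrm{KL}(\mu\|\lambda))}{N}.$$

Taking $f=\psi$ settles the case of linear objectives. For nonlinear objectives, the potential must also agree, to accuracy $N^{-1/2}$, with the one generated by the output. Stage 1 achieves agreement to constant accuracy, and Stage 3 removes the remaining error.

**Theorem 3.4** (Convergence of `MF-Reweight`). *Suppose Assumption 3.1 holds and $R_1$ is convex. For every $N\ge1$ and $\delta\in(0,1)$, the expected total cost is at most $C\beta^{13}D^3\delta^{-4}N$. There is an event $\mathcal E$ of probability at least $1-\delta$ such that the following hold.*

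*(i) For every kernel satisfying Assumption 3.2,*
$$\mathbb E\big[\mathrm{KGD}(\mu_{\mathscr X})^2\,\mathbf 1_{\mathcal E}\big]\le\frac{C\,(Ld^2D+\ell\beta^4/\delta)}{N}.$$

*(ii) If every $\pi_\mu$ satisfies a log-Sobolev inequality with constant $\alpha$, then for every measurable $h$ with $|h|\le1$,*
$$\mathbb E\Big[\Big(\mathrm{KL}(\pi_{\mu_{\mathscr X}}\|\pi)+|\mu_{\mathscr X}h-\pi h|^2\Big)\mathbf 1_{\mathcal E}\Big]\le\frac{C\beta^3\big(D(1+Ld/\alpha)+\beta^2/\delta\big)}{N}.$$

The proof is in Appendix A.2. The algorithm uses neither $k$ nor $\alpha$. It reaches $\mathrm{KGD}\le\varepsilon$ at cost $O(\varepsilon^{-2})$, and for large $N$ a whole run costs less than one iteration of `KT-MFLD`. Part (ii) has the same order in $N$ and $\alpha$ as the error floor in [1], without its logarithms. It concerns the fitted density and the empirical measure, whereas [1] bounds the joint law of the particles.

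The exponent of $\varepsilon$ cannot be improved.

**Proposition 3.5** (Lower bound). *Let $\pi=\mathcal N(0,I_d)$, $R=0$ and $k(x,y)=e^{-\|x-y\|^2/2}$. Every probability measure $\mu$ with $M$ atoms satisfies*
$$\mathrm{KGD}(\mu)^2\ge3\big(M^{-1}-(3/4)^{d/2}\big).$$

For $d=\lceil14\log(1/\varepsilon)\rceil$, accuracy $\varepsilon$ therefore requires $\frac34\varepsilon^{-2}$ output points. No algorithm can have cost $\mathrm{poly}(d)\,\varepsilon^{-2+c}$ with $c>0$.

**Remark 3.6** (Sufficient conditions for Assumption 3.1). Consider an objective satisfying Assumption 3.1 of [1], with $C^2$ functions $q_1,q_2$, bounded $\nabla_1\nabla_2q_2$ and a finitely supported data distribution $\rho$. Take
$$V=\frac{\zeta\|x\|^2}{2\sigma},\qquad \Phi_1=\Big(\frac{\sqrt{\rho(u)}\,q_1(u,\cdot)}{\sqrt2\,Q_1}\Big)_u,\qquad q=\frac{q_2}{\sigma\beta},\qquad\mu_0=\pi_V .$$
Then our assumptions hold with $\beta,\ell,D=O(1+1/\sigma)$. Linear terms with bounded Hessian can be absorbed into $V$. The RKHS condition in Assumption 3.2 of [1] is not needed.

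## 4 Stein Variational Gradient Descent at Linear Cost

SVGD [17] and its nonlinear version [18] move particles along the field $\mu_{\mathscr X}(S_{U_{\mu_{\mathscr X}}}\psi)$. Chen et al. [1, Appendix A] observe that the unbounded score obstructs their thinning argument. Subsampling the particles [19, 20] adds noise that persists near equilibrium. We subsample the *features of the kernel*, which gives noise proportional to the KGD itself.

Suppose that
$$k(x,y)=\mathbb E[\varphi(x)\varphi(y)],\qquad |\varphi|,\ \|\nabla\varphi\|,\ \|\nabla^2\varphi\|_{\rm op}\le1,\tag{5}$$
for a random $C^2$ function $\varphi$ that can be drawn and evaluated at unit cost.

After rescaling, such a representation exists for every translation-invariant kernel whose spectral measure $\varrho$ has $Z=\int(1+\|\omega\|^2)^2d\varrho<\infty$. Draw $\omega$ from $(1+\|\omega\|^2)^2\varrho/Z$ and a uniform phase $\upsilon$. Then $\varphi(x)=\cos(\omega\cdot x+\upsilon)/(1+\|\omega\|^2)$ represents $k/(2Z)$. This covers Gaussian and inverse multiquadric kernels, and Matérn kernels of order greater than 2.

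At each iteration, `RF-SVGD` draws one fresh $\varphi$ and independent uniform partners $j(i)\in\{1,\dots,N\}$. It computes
$$\hat s_i=-\nabla V(x_i)-D\Phi_1(x_i)^\top\nabla R_1(\mu_{\mathscr X}\Phi_1)-\beta\nabla_1q(x_i,x_{j(i)}),$$
$$\hat\theta=\frac1N\sum_i\big(\varphi(x_i)\hat s_i+\nabla\varphi(x_i)\big),\qquad H=L+\frac1N\sum_i\|\nabla V(x_i)\|,$$
and updates
$$x_i\leftarrow x_i+\frac{\varphi(x_i)\,\hat\theta}{20H}.\tag{6}$$
This costs $O(N)$, and its conditional mean is the nonlinear SVGD update with step size $1/(20H)$.

**Theorem 4.1** (Convergence of `RF-SVGD`). *Suppose Assumption 3.1 and (5) hold, with $R_1$ not necessarily convex. If $\mathscr X_0\sim\mu_0^{\otimes N}$, then*
$$\Big(\frac1N\sum_{t=0}^{N-1}\mathbb E\,\mathrm{KGD}(\mu_{\mathscr X_t})\Big)^2\le\frac{44\,(D+d)\big(L+4\sqrt{\ell(D+d)}\big)}{N}.$$

The whole run costs as much as a constant number of ordinary SVGD iterations. The proof, in Appendix A.4, uses the joint entropy method of [3]. Random features are due to [21]; they were redrawn at every step for kernel learning in [22], and held fixed for SVGD in [23].

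## 5 Conclusions, Limitations & Future Work

Monte Carlo accuracy in KGD can be reached in linear time for convex mean-field objectives, without mixing, and SVGD can be run at linear cost per iteration.

KGD measures stationarity and can be insensitive to the weights of well-separated modes, which is why Theorem 3.4(ii) uses isoperimetry. The polynomial in the cost of `MF-Reweight` has high degree, so that theorem is a complexity result, and we report no experiments. Our cost model also treats one pass over a finite dataset as a unit. Lowering the degree, handling streaming data and finding the optimal total cost for nonconvex objectives are left for future work.

---

# Supplementary Material

## A Proofs

Sections A.1–A.4 prove the results of the main text, and Section A.5 contains auxiliary lemmas.

**Additional Notation** For a probability measure $\lambda$, let $\lambda^u\propto e^{-\langle u,\Phi\rangle}\lambda$. Since $\|\nabla R\|\le2\beta$ on the unit ball, we may add a constant so that $0\le R\le4\beta$ there. Then $\mathscr F\ge0$, $\mathscr F(\mu_0)\le D$, and $\mathrm{KL}(\mu\|\pi_a)\le\mathscr F(\mu)+4\beta$ for all $\mu,a$. We repeatedly use the entropy inequality $\mu f\le\mathrm{KL}(\mu\|\lambda)+\log\lambda(e^f)$.

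### A.1 Proof of Proposition 3.3

We use a discrete forward–backward martingale decomposition, in the spirit of [24]. First let $X_0\sim\lambda$. By the definition of $W_y$,
$$S_Uf(X_t)=A_t+B_t,\qquad A_t=\frac{X_t-Y_t}{\eta}\otimes f(X_t),\qquad B_t=S_{W_{Y_t}}f(X_t).$$
The $A_t$ are martingale differences in forward time. By stationarity and the Markov property, the law of $X_t$ given $(Y_t,X_{t+1},Y_{t+1},\dots)$ is proportional to $e^{-W_{Y_t}}$. This law is strongly log-concave, and integration by parts shows that $B_t$ has mean zero under it. Hence the $B_t$ are martingale differences in reversed time.

Put $v=24Ld^2$. We have $\|B_t\|^2\le2Ld+2\|\nabla W_{Y_t}(X_t)\|^2$ and $\nabla^2W_y\preceq3Ld\,I$. By Lemma A.1 and Jensen's inequality, the conditional mean of $e^{\|B_t\|^2/v}$ is at most $e^{1/12}\sqrt2\le2$. The same bound holds for $A_t$, since $\|A_t\|^2\le2Ld\|\xi_t\|^2$ for a fresh standard Gaussian $\xi_t$.

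For Hilbert-valued martingale differences $d_t$ and $s,z>0$, Theorem 3.1 of [25] states that
$$\mathbb P\Big(\Big\|\sum_td_t\Big\|\ge z\Big)\le2e^{-sz}\Big\|\prod_t\mathbb E_{t-1}\big[e^{s\|d_t\|}-s\|d_t\|\big]\Big\|_\infty .$$
For $x\ge0$ we have $e^{sx}-sx\le1+s^2v\,e^{s^2v/2}e^{x^2/v}$. For both of our sequences, each factor is therefore at most $e^{3s^2v}$. Optimizing over $s$ and adding the two tails gives, for $G=\|\sum_tS_Uf(X_t)\|$,
$$\mathbb P(G\ge z)\le4e^{-z^2/(48vN)},\qquad\text{and so}\qquad\mathbb E\,e^{G^2/(96vN)}\le5 .$$
The path law started from $\mu$ has relative entropy $\mathrm{KL}(\mu\|\lambda)$ with respect to the stationary path law. The entropy inequality yields $\mathbb E_\mu G^2\le96vN(\mathrm{KL}(\mu\|\lambda)+\log5)$. ∎

### A.2 Proof of Theorem 3.4

**The coarse field.** Fix $r$, and write $\lambda=\pi_{\hat\mu_r}$, $\Delta_r=(\nu_r-\mu_r)\Phi$ and $\epsilon_r=(\hat\mu_r-\mu_r)\Phi$. Since $\bar P_{\hat\mu_r}$ preserves $\lambda$, we have $\mathrm{KL}(\nu_r\|\lambda)\le\mathrm{KL}(\mu_r\|\lambda)$. The identity
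$$\mathrm{KL}(\mu_{r+1}\|\lambda)=(1-\tau)\big[\mathrm{KL}(\mu_r\|\lambda)-\mathrm{KL}(\mu_r\|\mu_{r+1})\big]+\tau\big[\mathrm{KL}(\nu_r\|\lambda)-\mathrm{KL}(\nu_r\|\mu_{r+1})\big]$$
and Pinsker's inequality then give
$$\mathrm{KL}(\mu_{r+1}\|\lambda)\le\mathrm{KL}(\mu_r\|\lambda)-\tfrac12\tau(1-\tau)\|\Delta_r\|^2 .$$
Up to a constant, $\mathscr F(\mu)=\mathrm{KL}(\mu\|\lambda)+R(\mu\Phi)-\langle\nabla R(\hat\mu_r\Phi),\mu\Phi\rangle$. By smoothness of $R$,
$$\begin{aligned}\mathscr F(\mu_{r+1})-\mathscr F(\mu_r)&\le-\tfrac\tau2(1-\tau-\beta\tau)\|\Delta_r\|^2+\tau\beta\|\epsilon_r\|\|\Delta_r\|\\&\le-\tfrac\tau4\|\Delta_r\|^2+2\tau\beta^2\|\epsilon_r\|^2 .\end{aligned}$$
Now $\mathbb E\|\epsilon_r\|^2\le1/n$ and $2\tau\beta^2K/n\le D/12$. Summing over $r$ gives
$$\mathbb E\,\mathrm{KL}(\mu_r\|\pi_{\hat\mu_r})\le3D\quad(r<K),\qquad\mathbb E\|\Delta_{r_*}\|^2\le104\beta D/K .\tag{A.1}$$

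Given Stage 1, $\hat\nu\Phi$ is an average of $n$ independent vectors in the unit ball with mean $\nu_{r_*}\Phi$. Hence $\mathbb E\|a_0\Phi-\hat\nu\Phi\|^2\le C\beta D/K$. For large $C_0$, the event
$$\mathcal E_0=\{\|a_0\Phi-\hat\nu\Phi\|\le1/(6\beta)\}$$
has probability at least $1-\delta/3$.

**All small tilts of the pool.** The final weights depend on the pool, so we need a bound that is uniform over tilts. Write $U=U_{a_0}$ and $f_i=\Phi^{\otimes i}\otimes\psi/(i+1)$. Each $f_i$ satisfies the hypotheses of Proposition 3.3. Conditioning on Stage 1, averaging over the chains and using (A.1),
$$\mathbb E\|\hat\nu(S_Uf_i)\|^2\le CLd^2D/N .$$
The product rule gives $e^{-\langle u,\Phi\rangle}S_{U+\langle u,\Phi\rangle}\psi=S_U(e^{-\langle u,\Phi\rangle}\psi)$. For $\|u\|\le1$, the normalizing constant of $\hat\nu^u$ is at least $1/e$. Expanding the exponential,
$$\|\hat\nu^u(S_{U+\langle u,\Phi\rangle}\psi)\|\le e\sum_{i\ge0}\frac{i+1}{i!}\|\hat\nu(S_Uf_i)\| .$$
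Minkowski's inequality now yields
$$\mathbb E\sup_{\|u\|\le1}\|\hat\nu^u(S_{U+\langle u,\Phi\rangle}\psi)\|^2\le CLd^2D/N .\tag{A.2}$$

**Convergence of the reweighting.** Put $m_j=a_j\Phi$ and $u_j=\nabla R(m_j)-\nabla R(m_0)$, so that $U_{a_j}=U+\langle u_j,\Phi\rangle$. Take $\Gamma,m_*,B,\Lambda$ from Lemma A.3 with $\lambda=\hat\nu$ and $g_0=\nabla R(m_0)$. Then $\Gamma(m_j)=\hat\nu^{u_j}\Phi$. Write $\Lambda_j=\Lambda(m_j)$ and $e_j=c_j\Phi-\Gamma(m_j)$.

With $x,y,g$ as in that lemma at $m=m_j$, we have $m_{j+1}-m_j=\tau(y+e_j-x)$. Smoothness of $R$ and convexity of the squared norm give
$$B(m_{j+1})\le B(m_j)+\tau\langle g,y+e_j-x\rangle+\tfrac\tau{16}\big(\|x\|^2+\|y\|^2+\|e_j\|^2\big),$$
$$\tfrac14\|m_{j+1}-m_*\|^2\le\tfrac{1-\tau}4\|x\|^2+\tfrac\tau2\big(\|y\|^2+\|e_j\|^2\big).$$
Lemma A.3 gives $\langle g,y\rangle\le-\|y\|^2$, $\langle g,x\rangle\ge B(m_j)$ and $\langle g,e_j\rangle\le B(m_j)/4+2\beta\|e_j\|^2$. Adding the two displays,
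$$\Lambda_{j+1}\le(1-\tfrac{3\tau}4)\Lambda_j+3\tau\beta\|e_j\|^2 .\tag{A.3}$$

On $\mathcal E_0$, the same lemma gives $\Lambda_0\le1/(18\beta)$. Let
$$\mathcal E_j=\mathcal E_0\cap\{\Lambda_i\le1/(8\beta)\text{ for all }i\le j\}.$$
On $\mathcal E_j$, both $\nabla R(m_j)$ and $\nabla R(m_0)$ lie within $1/2$ of $\nabla R(m_*)$, so $\|u_j\|\le1$. Since $\|e_j\|\le2$ always, Lemma A.4 gives $\mathbb E[\|e_j\|^2\mathbf 1_{\mathcal E_j}]\le C\vartheta^j/b$.

On $\mathcal E_0\setminus\mathcal E_J$, inequality (A.3) forces $3\tau\beta\sum_{j<J}\|e_j\|^2\mathbf 1_{\mathcal E_j}\ge1/(16\beta)$. By Markov's inequality this has probability at most $C\beta^2/b\le\delta/3$. Iterating (A.3) in expectation, and using $\vartheta^J\le b/N$,
$$\mathbb E[\Lambda_J\mathbf 1_{\mathcal E_J}]\le C\vartheta^J\Big(\frac1\beta+\frac\beta b\Big)\le\frac{C\beta}{\delta N}.\tag{A.4}$$

**The output.** Let $\mathcal E=\mathcal E_J\cap\mathcal W_J$, with $\mathcal W_J$ from Lemma A.4. Then $\mathbb P(\mathcal E)\ge1-\delta$. Let $f$ be any Hilbert-valued function determined before the last batch. Given $c_J$, the variance of $\mu_{\mathscr X}f$ is at most $c_J\|f\|^2/N$. Since $b_J\ge N$, Lemma A.4 gives
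$$\mathbb E\big[\|\mu_{\mathscr X}f-\hat\nu^{u_J}f\|^2\mathbf 1_{\mathcal E}\big]\le\frac CN\,\mathbb E\big[\mathbf 1_{\mathcal E_J}\,\hat\nu\|f\|^2\big].\tag{A.5}$$
Lemma A.3 also gives $\|m_J-\Gamma(m_J)\|^2\le12\beta\Lambda_J$. By (A.4), and (A.5) with $f=\Phi$,
$$\mathbb E\big[\big(\|m_J-\Gamma(m_J)\|^2+\|\mu_{\mathscr X}\Phi-m_J\|^2\big)\mathbf 1_{\mathcal E}\big]\le\frac{C\beta^2}{\delta N}.\tag{A.6}$$

**Part (i).** With $f=S_{U_{a_J}}\psi$,
$$\mathrm{KGD}(\mu_{\mathscr X})\le\|\hat\nu^{u_J}f\|+\|\mu_{\mathscr X}f-\hat\nu^{u_J}f\|+\beta\sqrt\ell\,\|\mu_{\mathscr X}\Phi-m_J\| .$$
On $\mathcal E_J$ we have $\|f\|^2\le C(\ell d+\|\nabla U\|^2)$. Relative entropy does not increase along the chains, so Lemma A.1 and (A.1) give $\mathbb E\,\hat\nu\|\nabla U\|^2\le4L(3D+d)$. Applying (A.2), (A.5) and (A.6) to the three terms proves (i).

**Part (ii).** Condition on Stage 1. Put $\lambda=\pi_{a_0}$, $\kappa=\mathrm{KL}(\mu_{r_*}\|\lambda)$ and $\varsigma=(1+\alpha\eta)^{-1}$. Let $\|f\|\le1$ and $\bar f=f-\lambda f$. By reversibility, the $\chi^2$ contraction in Proposition 2.1 gives $\lambda\|P^t\bar f\|\le\varsigma^t$. The KL contraction and Pinsker's inequality then give
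$$\mathbb E\|P^t\bar f(X_s)\|\le\varsigma^t+2\sqrt{2\kappa}\,\varsigma^s .$$
Expanding the square and using the Markov property,
$$\mathbb E\Big\|\frac1N\sum_{t<N}\bar f(X_t)\Big\|^2\le\frac4{N^2}\sum_{s,t<N}\mathbb E\|P^t\bar f(X_s)\|\le\frac{C(1+\kappa)(1+Ld/\alpha)}N .$$
Apply this to $\Phi^{\otimes i}$ and $h\,\Phi^{\otimes i}$, and expand the numerator and normalizer of each tilt as in (A.2). With (A.1), we obtain
$$\mathbb E\sup_{\|u\|\le1}\big(\|(\hat\nu^u-\lambda^u)\Phi\|^2+|(\hat\nu^u-\lambda^u)h|^2\big)\le\frac{CD(1+Ld/\alpha)}N .\tag{A.7}$$

Let $\varepsilon^2=(D(1+Ld/\alpha)+\beta^2/\delta)/N$. Since $\lambda^{u_J}=\pi_{a_J}$, (A.6) and (A.7) give $\mathbb E[\|m_J-\pi_{a_J}\Phi\|^2\mathbf 1_{\mathcal E}]\le C\varepsilon^2$. Apply Lemma A.3 with base measure $\pi_V$ and $g_0=0$, and use (A.6) again:
$$\mathbb E\big[\big(\|m_J-\pi\Phi\|^2+\|\mu_{\mathscr X}\Phi-\pi\Phi\|^2\big)\mathbf 1_{\mathcal E}\big]\le C\beta\varepsilon^2 .$$
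The last assertion of that lemma bounds $\mathrm{KL}(\pi_{\mu_{\mathscr X}}\|\pi)$ as required. With Pinsker's inequality, it also gives $|\pi_{a_J}h-\pi h|\le\beta\|m_J-\pi\Phi\|$. The remaining difference $\mu_{\mathscr X}h-\pi_{a_J}h$ is controlled by (A.5) and (A.7).

**Cost.** Stages 1 and 2 make $(K+1)n$ draws. Each involves at most $\tau K+1$ runs in expectation, of at most $N$ steps each. Given the stored measures, a run with potential $U_{\hat\mu_r}$ starts from the law $\mu_r$. By Lemma A.2 and (A.1), a step uses at most $CD$ evaluations of the potential in expectation, each of cost $O(n)$. The total is
$$O(\tau K^2n^2DN)=O(\beta^{13}D^3\delta^{-4}N).$$

In Stage 3, $\sum_jb_j\le C(N+b)/\tau$, and each weight has expected cost $O(\beta^2)$. The vectors $a_j\Phi_1$ are updated recursively. Draws from $a_j$ take constant time after building an alias table, and all tables together cost $O((J+1)n+(N+b)/\tau^2)$. These costs are dominated by the bound above. ∎

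### A.3 Proof of Proposition 3.5

Let $\chi$ be the characteristic function of $\mu$, let $\gamma_d=\mathcal N(0,I_d)$, and put $f(\omega)=\chi(\omega)e^{\|\omega\|^2/2}$. The Fourier representation of $k$ gives
$$\mathrm{KGD}(\mu)^2=\int\|\nabla\chi+\omega\chi\|^2d\gamma_d=\int\|\nabla f\|^2e^{-\|\omega\|^2}d\gamma_d .$$
Since $e^{-\|\omega\|^2}\gamma_d=3^{-d/2}\mathcal N(0,I_d/3)$, the Gaussian Poincaré inequality bounds this below by
$$3\Big(\int|\chi|^2d\gamma_d-3^{d/2}\Big|\int\chi\,e^{-\|\omega\|^2/2}d\gamma_d\Big|^2\Big).$$
The first integral equals $\iint k\,d\mu\,d\mu$, which is at least $1/M$ because $k\ge0$ and $k(x,x)=1$. The second has modulus at most $2^{-d/2}$. ∎

### A.4 Proof of Theorem 4.1

Fix $\varphi$ and the partners. Put $\gamma=1/20$ and $g=\hat\theta/H$, and let $\Psi$ be the map (6). Equip $(\mathbb R^d)^N$ with the norm $\max_i\|x_i\|$.

By Assumption 3.1, $\frac1N\sum_i\|\hat s_i\|\le H$, each $\hat s_i$ is $2L$-Lipschitz, and $H$ is $\ell$-Lipschitz. Hence $\|\hat\theta\|\le2H$, and the local Lipschitz constant of $\hat\theta$ is at most $4H$. So $\|g\|\le2$ and $g$ is 5-Lipschitz. It follows that $\Psi-\mathrm{id}$ is $7\gamma$-Lipschitz, and $\Psi$ is a bi-Lipschitz bijection.

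Almost everywhere, $D\Psi=\mathbf M+\gamma\,\mathbf E\,Dg$. Here $\mathbf M$ is block diagonal with blocks $I+\gamma g\nabla\varphi(x_i)^\top$, and $\mathbf Ez=(\varphi(x_i)z)_i$. The $d\times d$ matrix $\gamma\,Dg\,\mathbf M^{-1}\mathbf E$ has norm at most $5\gamma/(1-2\gamma)<1/2$. Sylvester's determinant identity gives
$$\log|\det D\Psi|\ge\gamma\sum_ig\cdot\nabla\varphi(x_i)-N\gamma^2\|g\|^2-d .$$

Let $\mathcal U(\mathscr X)=\sum_iV(x_i)+NR(\mu_{\mathscr X}\Phi)$. For displacements $z_i$, smoothness of $R$ and $U_{\mu_{\mathscr X}}$ gives
$$\mathcal U(\mathscr X+z)-\mathcal U(\mathscr X)\le\sum_i\nabla U_{\mu_{\mathscr X}}(x_i)\cdot z_i+\frac{L+\beta\ell}2\sum_i\|z_i\|^2 .$$
Put $\theta=\mu_{\mathscr X}(S_{U_{\mu_{\mathscr X}}}\varphi)$. Since $(L+\beta\ell)/2+1\le L$,
$$\mathcal U(\Psi\mathscr X)-\mathcal U(\mathscr X)-\log|\det D\Psi|\le-\gamma N\,g\cdot\theta+\gamma^2NL\|g\|^2+d .\tag{A.8}$$
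Given $\varphi$ and $\mathscr X$, the vector $\hat\theta$ has mean $\theta$ and variance at most $\beta^2\ell/N$. By (5), $\mathbb E_\varphi\|\theta\|^2=\mathrm{KGD}(\mu_{\mathscr X})^2$. As $H\ge L$, the mean of the right side of (A.8) given $\mathscr X$ is at most
$$-\frac N{22}\,\frac{\mathrm{KGD}(\mu_{\mathscr X})^2}H+\beta+d .$$

Let $p_t$ be the law of $\mathscr X_t$ given all earlier features and partners, and define
$$\mathcal F_t=\mathbb E\,\mathrm{KL}(p_t\|\pi_V^{\otimes N})+N\,\mathbb E\,R(\mu_{\mathscr X_t}\Phi)\ge0 .$$
Then $\mathcal F_0\le ND$. By the change of variables formula, $\mathcal F_{t+1}-\mathcal F_t$ is the mean of the left side of (A.8). This mean is finite by induction and Lemma A.1. Summing over $t$,
$$\sum_{t<N}\mathbb E\,\frac{\mathrm{KGD}(\mu_{\mathscr X_t})^2}{H(\mathscr X_t)}\le44(D+d),\qquad\max_{t\le N}\mathcal F_t\le2N(D+d).$$
Lemma A.1, applied to $\pi_V^{\otimes N}$, now gives $\mathbb E\,H(\mathscr X_t)\le L+\sqrt{12\ell(D+d)}$. The Cauchy–Schwarz inequality completes the proof. ∎

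### A.5 Auxiliary Lemmas

**Lemma A.1** (Size of the score). *Let $\lambda\propto e^{-W}$ on $\mathbb R^d$, with $\nabla^2W\preceq L'I$. Then $\lambda(e^{\|\nabla W\|^2/(4L')})\le2^{d/2}$, and $\mu\|\nabla W\|^2\le4L'(\mathrm{KL}(\mu\|\lambda)+d)$ for all $\mu$.*

*Proof.* Integrating $e^{-W(x-z)}\ge e^{-W(x)+z\cdot\nabla W(x)-L'\|z\|^2/2}$ over $x$ gives $\lambda(e^{z\cdot\nabla W})\le e^{L'\|z\|^2/2}$. Averaging over $z\sim\mathcal N(0,I/(2L'))$ proves the first claim. The second follows from the entropy inequality. ∎

**Lemma A.2** (Cost of a step). *One step of (3) from $X\sim\mu$ can be simulated exactly with at most $C(1+\mathrm{KL}(\mu\|\lambda))$ expected evaluations of $U$ and $\nabla U$.*

*Proof.* We use the standard rejection sampler [11, 12]. The map $z\mapsto y-\eta\nabla U(z)$ is a $\frac12$-contraction with increment $-\eta\nabla W_y(z)$. Starting from $y$, it reaches a point with $\eta\|\nabla W_y(z)\|^2\le1$ in $O(\log(2+\eta\|\nabla U(y)\|^2))$ iterations.

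The function $W_y$ lies between its quadratic approximations at $z$ with curvatures $1/\eta\pm L$. Propose from the Gaussian defined by the lower one. Comparing the two Gaussian integrals, the acceptance probability is at least
$$e^{-1}\Big(\frac{2d-1}{2d+1}\Big)^{d/2}\ge\frac1{e\sqrt3}.$$
Finally, Lemma A.1 gives $\eta\,\mathbb E\|\nabla U(Y)\|^2\le C(1+\mathrm{KL}(\mu\|\lambda))$. ∎

**Lemma A.3** (Stability of self-consistency). *Let $R$ be convex, let $\lambda$ be a probability measure, and fix $g_0$. The map $\Gamma(m)=\lambda^{\nabla R(m)-g_0}\Phi$ has a fixed point $m_*$. For any $m$, put*
$$x=m-m_*,\qquad y=\Gamma(m)-m_*,\qquad g=\nabla R(m)-\nabla R(m_*),$$
$$B(m)=R(m)-R(m_*)-\langle\nabla R(m_*),x\rangle,\qquad\Lambda(m)=B(m)+\tfrac14\|x\|^2 .$$
*Then*
$$\langle g,y\rangle\le-\|y\|^2,\qquad\frac{\|g\|^2}{2\beta}\le B(m)\le\langle g,x\rangle,\qquad\Lambda(m)\le2\beta\|m-\Gamma(m)\|^2 .$$
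*For $\lambda=\pi_V$ and $g_0=0$, we have $m_*=\pi\Phi$, and $\mathrm{KL}(\pi_a\|\pi)\le\frac{\beta^2}2\|a\Phi-\pi\Phi\|^2$ for every probability measure $a$.*

*Proof.* The function $A(z)=\log\lambda(e^{-\langle z-g_0,\Phi\rangle})$ is convex with 1-Lipschitz gradient, because its Hessian is a covariance of $\Phi$. Moreover $\Gamma=-\nabla A\circ\nabla R$.

The conjugate $R^*$ is strongly convex, so $R^*+A$ has a minimizer $z_*$. Then $m_*=-\nabla A(z_*)$ lies in $\partial R^*(z_*)$. Thus $z_*=\nabla R(m_*)$, and $m_*$ is a fixed point.

The first inequality is cocoercivity of $\nabla A$. The bounds on $B$ hold for every convex $\beta$-smooth function. Cocoercivity of $\nabla R$ gives
$$\langle g,x-y\rangle\ge\|g\|^2/\beta+\|y\|^2 .$$
Hence $\|g\|\le\beta\|x-y\|$ and $\|y\|\le\frac12\sqrt\beta\|x-y\|$. It follows that $B(m)\le\langle g,x-y\rangle\le\beta\|x-y\|^2$ and $\|x\|\le2\sqrt\beta\|x-y\|$, which proves the bound on $\Lambda$.

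For the last assertion, put $\pi=\pi_V^{z_*}$. Then $\mathscr F(\mu)-\mathscr F(\pi)=\mathrm{KL}(\mu\|\pi)+B(\mu\Phi)$, so $\pi$ is the unique minimizer. Finally, $\mathrm{KL}(\pi_a\|\pi)$ is a Bregman divergence of $A$ between $z_*$ and $\nabla R(a\Phi)$, so it is at most half their squared distance. ∎

**Lemma A.4** (Random weights). *Condition on everything before batch $j$, and suppose $\|u_j\|\le1$. There is an event $\mathcal W_j$ of probability at least $1-C/b_j$ such that, for every Hilbert-valued $f$,*
$$\mathbb E\big[\|c_jf-\hat\nu^{u_j}f\|^2\mathbf 1_{\mathcal W_j}\big]\le\frac{C\,\hat\nu\|f\|^2}{b_j},\qquad\mathbb E\big[c_j\|f\|^2\,\mathbf 1_{\mathcal W_j}\big]\le C\,\hat\nu\|f\|^2 .$$

*Proof.* Each factor of the product in (4) lies in $[\frac12,\frac32]$, so $w>0$. The Poisson generating function gives
$$\mathbb E[w\mid z]=e^{-\langle u_j,\Phi(z)\rangle}\in[e^{-1},e],\qquad\mathbb E[w^2\mid z]\le e\,\mathbb E[w\mid z]^2\le e^3 .$$
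Let $\bar w$ be the average weight in the batch, and let $\mathcal W_j=\{\bar w\ge1/(2e)\}$. Chebyshev's inequality bounds the probability of its complement by $C/b_j$.

The vector $\bar w\,(c_jf-\hat\nu^{u_j}f)$ is an average of $b_j$ independent copies of $w\,(f(z)-\hat\nu^{u_j}f)$. These have mean zero and second moment at most $C\hat\nu\|f\|^2$, which proves the first bound. The second follows from $\mathbb E[\bar w\,c_j\|f\|^2]\le e\,\hat\nu\|f\|^2$. ∎
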